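# Quantization of robust volumetric controllability scores for stable linear network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance of an edge for a controllability score is the first-order change of the score when the corresponding entry of the system matrix is weakened. We ask how small edge importance can be. For Hurwitz systems with $n$ nodes, we prove that the volumetric controllability score (VCS) can be insensitive to every edge only if its components are integer multiples of $1/n$. More precisely, let $\delta(p)$ be the $\ell_1$ distance from an allocation $p$ to the nearest such allocation with the same support. Among all systems with VCS $p$, the infimum of the total edge importance lies between $\delta(p)/4$ and $200\,\delta(p)$. This holds for the $\ell_1$ norm of the responses, and for the Euclidean norm among systems satisfying strict complementarity. The lower bound comes from a balance law for edge responses, which also gives a sharp lower bound on the score transferred across a cut. The upper bound is achieved by acyclic Metzler networks. The average-energy controllability score has no such obstruction at positive allocations.

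## I. Introduction

A centrality measure is informative only if it withstands errors in the edge weights from which it is computed [1]. For a network with dynamics
$$\dot\xi=A\xi,\tag{1}$$
Sato and Terasaki [2] define centralities by distributing a unit input budget over the nodes. The volumetric controllability score (VCS) maximizes the determinant of the resulting Gramian. The average-energy controllability score (AECS) minimizes the trace of its inverse.

Yamada and Sato [3] proved that both scores are locally Lipschitz in a Hurwitz matrix $A$ and characterized their directional derivatives. They proposed the norm of the response to weakening an edge as the importance of that edge. In their fixed-diagonal experiment, the sender of the weakened edge loses score and the receiver gains it.

The robustness estimates in [3], like the discretization estimates in [4], bound score changes from above. They leave open whether a given score vector can be robust at all, and we know of no earlier lower bound. We therefore ask: *among all networks with a prescribed VCS, how small can the total edge importance be?* The answer depends on how close the scores are to integer multiples of $1/n$. Our contributions, all for Hurwitz systems and weakening of individual matrix entries, are as follows.

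1. We derive a balance law for the edge responses of the VCS. Under strict complementarity, it shows that the sign pattern observed in [3] always holds weakly after summation over the edges. It can fail for an individual edge.
2. We bound from below the score that a set of nodes gains when its entering edges are weakened and its leaving edges are strengthened. The bound depends only on $n$ and the total score of the set, and it is sharp for all values of both.
3. We prove that a VCS with zero response to every edge is quantized: each positive component is the dimension of a reachable subspace divided by $n$.
4. We determine the least total edge importance of every allocation up to an absolute constant factor. For the Euclidean norm, the lower bound assumes strict complementarity.

Section II recalls the scores and states the problem. Section III proves contributions 1 and 2, and Section IV proves contributions 3 and 4. Section V gives analytical examples. The longer proofs are in Appendices A–C.

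*Notation:* We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_U$ for the indicator vector of a set $U$, and $E_{rs}$ for a matrix unit. The symbol $\circ$ is the entrywise product, and $\mathbb N=\{1,2,\dots\}$. The fractional part of $m$ is $\{m\}$, and $v(m)=\{m\}(1-\{m\})$. A Metzler matrix has nonnegative off-diagonal entries.

## II. Preliminaries and problem formulation

Throughout, $A\in\mathbb R^{n\times n}$ is Hurwitz and $n\ge2$.

### A. Controllability scores

Let $W_i=W_i(A)$ solve $AW_i+W_iA^\top+E_{ii}=0$, and put $W_A(x)=\sum_ix_iW_i$. The range of $W_i$ is the subspace reachable from node $i$. On the simplex $\Delta=\{p\ge0:\mathbf 1^\top p=1\}$, the VCS $p^{\rm V}(A)$ maximizes $\log\det W_A(p)$ and the AECS minimizes $\operatorname{tr}W_A(p)^{-1}$, subject to $W_A(p)\succ0$. Both exist and are unique [2]. Unless stated otherwise, "score" means the VCS.

We work with the rescaled score $q=np^{\rm V}(A)$ and its support $J$. Define
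$$M=\operatorname{diag}(q),\qquad Z_i=W_A(q)^{-1/2}W_iW_A(q)^{-1/2},\qquad H_{ij}=\operatorname{tr}(Z_iZ_j).$$
Then $\sum_iq_iZ_i=I$. The necessary and sufficient optimality conditions, familiar from D-optimal design [6], [7], are
$$\operatorname{tr}Z_i\le1\ \text{ for all }i,\qquad \operatorname{tr}Z_i=1\ \text{ for }i\in J.\tag{2}$$
We call $A$ *regular* if strict complementarity holds, that is, if $\operatorname{tr}Z_i<1$ for all $i\notin J$. A matrix with positive VCS is always regular.

### B. Edge responses and total importance

We use three results of [3, Appendix A, Lemma 2, Theorem 2]. The matrices $W_i$ are linearly independent, so $H\succ0$. The map $A\mapsto p^{\rm V}(A)$ is locally Lipschitz. Finally, for every direction $D$, the right derivative $d(D)$ of $p^{\rm V}(A+\theta D)$ at $\theta=0$ exists, and $z(D)=n\,d(D)$ is given by
$$z(D)=\arg\min_{z\in\mathcal K}\ \tfrac12z^\top Hz+g(D)^\top z.\tag{3}$$
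Here
$$g_i(D)=-\partial_\theta\operatorname{tr}\!\big(W_{A+\theta D}(q)^{-1}W_i(A+\theta D)\big)\big|_{\theta=0}$$
is linear in $D$, and
$$\mathcal K=\{z:\ \mathbf 1^\top z=0,\ \ z_i=0\text{ if }\operatorname{tr}Z_i<1,\ \ z_i\ge0\text{ if }q_i=0\}.$$

An edge $e=(s\to r)$ is a nonzero entry $A_{rs}$ with $r\ne s$. Its fractional weakening has direction $D^e=-A_{rs}E_{rs}$. Write $d^e=d(D^e)$ and $z^e=nd^e$. The *total edge importance* is
$$\mathcal I_2(A)=\sum_e\|d^e\|_2\qquad\text{or}\qquad\mathcal I_1(A)=\sum_e\|d^e\|_1.$$
The first sums the edge importances of [3]. The second measures the amount of budget moved. Our problem is to minimize these quantities subject to $p^{\rm V}(A)=p$. The answer involves
$$\delta(p)=\min\big\{\|p-k/n\|_1:\ k\in\mathbb Z^n_{\ge0},\ \mathbf 1^\top k=n,\ \operatorname{supp}k=\operatorname{supp}p\big\}.$$

## III. Balance of edge responses

A diagonal similarity of $A$ rescales the edge weights. Its effect on the scoring problem is the same as a change in the prices of the inputs. We compare these two descriptions to obtain an identity and then an inequality.

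For $\phi\in\mathbb R^n$, define
$$D_\phi=\sum_{e=(s\to r)}(\phi_r-\phi_s)D^e,\qquad \Sigma=M-MHM.$$

**Lemma 1 (Response identities).** For all $D$ and $\phi$,
$$MHz(D)=-Mg(D),\qquad g_i(D_\phi)=2(HM\phi)_i-2\phi_i\operatorname{tr}Z_i.\tag{4}$$
Consequently,
$$\sum_{e=(s\to r)}(\phi_r-\phi_s)\,MHz^e=2\Sigma\phi.\tag{5}$$
Moreover, $\Sigma\succeq0$ and $\Sigma\mathbf 1=0$.

*Proof.* See Appendix A. ∎

**Theorem 1 (Balance law).** Let $A$ be regular. Let $S$ equal $H_{JJ}^{-1}-M_{JJ}$ on $J\times J$ and zero elsewhere. Then $S$ is symmetric and positive semidefinite, and for every $\phi$,
$$d(D_\phi)=\sum_{e=(s\to r)}(\phi_r-\phi_s)\,d^e=\tfrac2nS\phi.\tag{6}$$
In particular,
$$\sum_{e=(s\to r)}(d^e_r-d^e_s)=\tfrac2n\operatorname{tr}S\ge0.\tag{7}$$

*Proof.* By regularity, $z(D)$ vanishes outside $J$. By (4), $z(D)_J=-H_{JJ}^{-1}g(D)_J$, which is linear in $D$. Multiplying the rows $J$ of (5) by $(M_{JJ}H_{JJ})^{-1}$ gives (6). From $\Sigma\succeq0$ we get $H_{JJ}\preceq M_{JJ}^{-1}$, hence $S\succeq0$. For (7), take component $i$ of (6) with $\phi=\mathbf 1_{\{i\}}$ and sum over $i$. ∎

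The next lemma is where integers enter.

**Lemma 2 (Fractional-part bound).** For a set $U$ of nodes, let $m=\sum_{i\in U}q_i$ and $P_U=\sum_{i\in U}q_iZ_i$. Then
$$\mathbf 1_U^\top\Sigma\mathbf 1_U=\operatorname{tr}(P_U-P_U^2)\ge v(m).$$
Equality holds if at most one eigenvalue of $P_U$, counted with multiplicity, lies in $(0,1)$.

*Proof.* By (2), $\operatorname{tr}P_U=m$, which gives the identity. The eigenvalues of $P_U$ lie in the polytope $\{\lambda\in[0,1]^n:\sum_l\lambda_l=m\}$. The concave function $\sum_l\lambda_l(1-\lambda_l)$ attains its minimum there at a vertex. A vertex has at most one fractional coordinate, and the value at any such point is $v(m)$. ∎

For $0<m<n$, put $\tau=m(n-m)/n$, which exceeds $v(m)$, and define
$$\Gamma_n(m)=\frac{\tau\,v(m)}{\tau-v(m)}.$$
Set $\Gamma_n(0)=\Gamma_n(n)=0$. Then
$$\Gamma_n(m)\ge v(m),\qquad \Gamma_n(m)=\frac{(1-m)(n-m)}{n-1}\ge1-m\quad(0<m<1).\tag{8}$$
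The direction $D_U:=D_{\mathbf 1_U}$ weakens the edges entering $U$ and strengthens the edges leaving $U$ at the same fractional rate.

**Theorem 2 (Sharp cut inequality).** For every Hurwitz $A$ and every set $U$, with $m=\sum_{i\in U}q_i$,
$$\sum_{i\in U}d_i(D_U)\ge\tfrac2n\,\Gamma_n(m).\tag{9}$$
For every $n\ge2$ and $m\in(0,n)$, equality holds for some acyclic Metzler Hurwitz matrix and some one-node set $U$.

*Proof.* See Appendix B. ∎

Because Theorem 2 does not require regularity, it can be integrated along a whole weakening path.

**Corollary 1 (Finite weakening of a directed cut).** Suppose that no edge leaves $U$, and multiply all edges entering $U$ by $1-\theta$. Let $m(\theta)$ be $n$ times the total score of $U$, and let $f=\{m(0)\}$. Then $m$ is nondecreasing on $[0,1)$, and
$$m(\theta)\ge\lfloor m(0)\rfloor+\frac{f}{f+(1-f)(1-\theta)^2}.$$

*Proof.* The matrices on the path are block triangular with fixed diagonal blocks, so they are Hurwitz. The function $m$ is locally Lipschitz. By (8) and (9), its right derivative is at least $2v(m(\theta))/(1-\theta)\ge0$. This settles the case $f=0$. If $f>0$, then until $m$ reaches the next integer, $\log\big(\{m\}/(1-\{m\})\big)$ has right derivative at least $2/(1-\theta)$. Integration gives the claim. ∎

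In particular, if an edge is the only link between two parts of a network, weakening it never lowers the total score of the receiving part.

**Remark 1 (Relation to earlier methods).** The congruence behind Lemma 1 is used in [6, Proposition 1] to show that the VCS is invariant when the inputs are transformed together with the state. Here the inputs stay attached to the nodes, so the score changes. Deriving sum rules from a scaling symmetry is classical in metabolic control analysis [9]. The symmetry and sign of $S$, and the restriction argument in Appendix B, parallel the Slutsky relations and the Le Chatelier principle [10]. Unlike the edge centralities of [5], our identities concern the optimal allocation rather than a Gramian metric under fixed inputs.

## IV. Quantization and least total importance

### A. Scores that respond to no edge

**Theorem 3 (Quantization).** For every Hurwitz $A$ and every $i\in J$,
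$$\sum_{e\text{ incident to }i}\|d^e\|_1\ge\tfrac1n\operatorname{dist}(q_i,\mathbb N).\tag{10}$$
If $d^e=0$ for every edge, then
$$\mathbb R^n=\bigoplus_{i\in J}\operatorname{range}W_i,\qquad p_i^{\rm V}(A)=\frac{\operatorname{rank}W_i}{n}\quad(i\in J).\tag{11}$$
Conversely, if $A$ is regular and the direct sum in (11) holds, then $d(D)=0$ for every matrix $D$.

*Proof.* Since $0\preceq q_iZ_i\preceq I$ and $\operatorname{tr}Z_j\le1$ for all $j$, we have $0\le q_iH_{ij}\le\min\{q_i,1\}$. Component $i$ of (5), with $\phi=\mathbf 1_{\{i\}}$, and Lemma 2 give
$$\min\{q_i,1\}\sum_{e\text{ incident to }i}\|z^e\|_1\ge2\Sigma_{ii}\ge2v(q_i).$$
If $q_i\ge1$, then $2v(q_i)\ge\operatorname{dist}(q_i,\mathbb N)$. If $q_i<1$, then $2v(q_i)/q_i=2(1-q_i)$. This proves (10).

If all edge responses vanish, then $\Sigma_{ii}=0$ for all $i$. By Lemma 2, each $q_iZ_i$ with $i\in J$ is an orthogonal projection, of rank $q_i$. These projections sum to $I$, which gives (11).

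Conversely, suppose that the ranks of the $W_i$, $i\in J$, sum to $n$. The inequalities $q_i=\operatorname{tr}(q_iZ_i)\le\operatorname{rank}W_i$ must then be equalities, so each $\Pi_i=q_iZ_i$ is a projection. Keep $q$ fixed, and let $\Pi_i(\theta)$ be the corresponding matrix for $A+\theta D$. For small $\theta$ of either sign, $0\preceq\Pi_i(\theta)\preceq I$. Thus $\operatorname{tr}(\Pi_i\Pi_i(\theta))$ is maximal at $\theta=0$, and $\operatorname{tr}((I-\Pi_i)\Pi_i(\theta))$ is minimal there. Their sum $\operatorname{tr}\Pi_i(\theta)$ has zero derivative, so $g_i(D)=0$ on $J$. Regularity and (3) give $z(D)=0$. ∎

A regular network that is insensitive to its existing edges is therefore also insensitive, to first order, to new edges and to diagonal changes.

**Remark 2 (Relation to optimal design).** The bound $np_i\le\operatorname{rank}W_i$ is known for D-optimal designs [8], and it is attained when the ranks on the support sum to $n$. Theorem 3 shows that insensitivity to edges forces this situation.

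### B. The least total importance of an allocation

We now state the main result. Its constants depend on neither $n$ nor $p$.

**Theorem 4 (Least total importance).** Let $p\in\Delta$.

1. Every Hurwitz $A$ with $p^{\rm V}(A)=p$ satisfies $\mathcal I_1(A)\ge\delta(p)/4$. If $A$ is regular, then also $\mathcal I_2(A)\ge\delta(p)/(2\sqrt2)$.
2. There is a regular, acyclic, Metzler Hurwitz matrix $A$ with $p^{\rm V}(A)=p$ and
$$\mathcal I_2(A)\le\mathcal I_1(A)\le200\,\delta(p).$$

*Proof.* Put $\delta_0=\sum_{i\in J}\operatorname{dist}(q_i,\mathbb N)$, and round each $q_i$, $i\in J$, to a nearest positive integer. The rounded sum differs from $n$ by at most $\delta_0$. Since $|J|\le n$, it can be corrected by unit steps that keep all these entries positive. Hence $n\delta(p)\le2\delta_0$.

Summing (10) over $J$ gives $2\mathcal I_1\ge\delta_0/n$, which is the first bound. If $A$ is regular, then (6), (8) and (9) give
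$$S_{ii}\ge\Gamma_n(q_i)\ge\tfrac12\operatorname{dist}(q_i,\mathbb N)\qquad(i\in J).$$
Since $d_r^e-d_s^e\le\sqrt2\|d^e\|_2$, identity (7) yields $\sqrt2\,\mathcal I_2\ge\delta_0/n$. This proves part 1. Part 2 is proved in Appendix C. ∎

If $p$ is positive, the only admissible $k$ is $\mathbf 1$. Using $S_{ii}\ge1-q_i$ for $q_i<1$ in (7) then gives
$$\|p^{\rm V}(A)-\mathbf 1/n\|_1\le\sqrt2\,\mathcal I_2(A).$$
Thus a positive VCS can distinguish between nodes only to the extent that it is sensitive to edges.

**Remark 3 (The AECS is not quantized).** Fix a positive allocation $p$ and any directed graph. For $A=-\operatorname{diag}(a)$, the AECS objective is $\sum_i2a_i/p_i$, so the AECS is proportional to $(\sqrt{a_i})_i$. It is smooth in $A$ near such a matrix, and its dependence on $a$ is a submersion onto the open simplex. Give every edge of the graph a small weight $w>0$. By the implicit function theorem, $a$ can be chosen near $(p_i^2)_i$ so that the AECS equals $p$. Each direction $D^e$ is $O(w)$, so the total AECS edge importance tends to zero with $w$.

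## V. Analytical examples

### A. Equality in the cut inequality

For the two-node matrix $\begin{pmatrix}-a&b\\0&-c\end{pmatrix}$ with $a,b,c>0$ and $2b^2<(a+c)^2$, the formulas of [3, Appendix D] give
$$q_1=1-\epsilon,\qquad d_1^e=\epsilon(1+\epsilon),\qquad \epsilon=\frac{b^2}{(a+c)^2-b^2}.$$
By (8), $d_1^e=\Gamma_2(q_1)$. This entire family attains equality in (9) with $U=\{1\}$.

### B. An edge whose sender gains from weakening

Let $A=-I+2\epsilon E_{31}+2h(E_{32}+E_{41}+E_{42})$ with $\epsilon,h>0$. A Schur complement gives
$$16\det W_A(x)=x_1x_2\big[x_3x_4+h^2x_3(x_1+x_2)+x_4(\epsilon^2x_1+h^2x_2)+h^2(h-\epsilon)^2x_1x_2\big].$$
Take $\epsilon=h^4$ and let $h\downarrow0$. Then $q=\mathbf 1+O(h^2)$ and $H=I+O(h^2)$. Near $x=\mathbf 1$, weakening $1\to3$ changes the log-determinant at the rate $2h^7x_1x_2/(x_3x_4)+O(h^8)$. By (4),
$$d^{\,1\to3}=\tfrac12h^7(1,1,-1,-1)^\top+O(h^8).$$
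The sender gains and the receiver loses. Thus (7) does not hold term by term, even for acyclic Metzler matrices with constant diagonal.

### C. Laplacian-preserving weakening

The lower bounds do not extend to the row-Laplacian paths of [3], which also change the diagonal. Consider the star with
$$A_{11}=-\alpha,\qquad A_{j1}=w_j,\qquad A_{jj}=-w_j-\alpha\qquad(j=2,3),$$
at $w_2=w_3=1$. Formula (14) in Appendix C applies with $h_{21}=h_{31}=1$, whatever the weights. The entry $C_{23}$ is stationary at $w_2=w_3$, while $C_{12}$, $C_{13}$ and their derivatives in the weights are $O(\sqrt\alpha)$.

As $\alpha\downarrow0$, the objective tends, up to a constant, to $\log[x_1(x_2x_3+x_1x_2+x_1x_3)]$, whose Hessian is negative definite. Hence both Laplacian-preserving responses tend to zero. Yet $q\to(1+2t,\,1-t,\,1-t)$ with $t=(\sqrt{13}-1)/6$, which is not an integer vector.

## VI. Conclusion

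For Hurwitz systems, the least total edge importance compatible with a given VCS is comparable to its distance from the allocations in $\frac1n\mathbb Z^n$ with the same support. The underlying cut inequality is sharp and also controls finite weakening of directed cuts. The effect is specific to the volumetric criterion and to weakening individual entries.

We have not determined the best constants in Theorem 4, or whether its Euclidean lower bound holds without strict complementarity. The networks in Appendix C use widely separated time scales, so the corresponding minimum under a bound on their spread is also open.

## Appendix A. Proof of Lemma 1

Let $z=z(D)$. In (3), mass can be moved in both directions between any two coordinates in $J$. Hence $Hz+g(D)$ equals a constant $c$ on $J$. Since $(Hq)_i=\operatorname{tr}Z_i$ and $z\in\mathcal K$, we have $q^\top Hz=\mathbf 1^\top z=0$. Also $q^\top g(D)=-\partial_\theta\operatorname{tr}I=0$. Thus $nc=0$, which proves the first identity in (4).

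For a positive diagonal matrix $T$, the Lyapunov equation gives
$$W_i(TAT^{-1})=T_{ii}^{-2}\,TW_i(A)T.\tag{12}$$
Take $T=\exp(-\theta\operatorname{diag}\phi)$, so that $TAT^{-1}=A+\theta D_\phi+O(\theta^2)$. Along this path, the trace in the definition of $g_i$ equals
$$e^{2\theta\phi_i}\operatorname{tr}\!\big(W_A(T^{-2}q)^{-1}W_i(A)\big).$$
Its derivative at zero is $2\phi_i\operatorname{tr}Z_i-2(HM\phi)_i$, which proves the second identity in (4). By (2), $Mg(D_\phi)=-2\Sigma\phi$. Linearity of $g$ now gives (5).

Finally, $MHq=q$ gives $\Sigma\mathbf 1=0$. The off-diagonal entries $-q_iq_jH_{ij}$ are nonpositive, so $\Sigma$ is a graph Laplacian and $\Sigma\succeq0$. ∎

## Appendix B. Proof of Theorem 2

Put $\phi=\mathbf 1_U-(m/n)\mathbf 1$ and $w=M\phi$. Then $D_\phi=D_U$ and $\pm w\in\mathcal K$. With $\tau=m(n-m)/n$ and $\bar v=\mathbf 1_U^\top\Sigma\mathbf 1_U$, we have
$$\phi^\top w=\tau,\qquad w^\top Hw=\tau-\bar v.$$
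By (4), $g(D_U)^\top z=2w^\top Hz-2\phi^\top z$ on $\mathcal K$. Therefore $u=z(D_U)+2w$ minimizes $\frac12u^\top Hu-2\phi^\top u$ over the cone $\mathcal K$. Optimality along the ray through $u$ gives $u^\top Hu=2\phi^\top u$, so the minimum value is $-\phi^\top u$.

If $m\in\{0,n\}$, then $w=0$ and $\mathbf 1_U^\top z(D_U)=\phi^\top u\ge0$, as required. Otherwise $w\neq0$, so $\tau>\bar v$. Minimizing only over multiples of $w$ gives $\phi^\top u\ge2\tau^2/(\tau-\bar v)$. Hence
$$\mathbf 1_U^\top z(D_U)=\phi^\top u-2\tau\ge\frac{2\tau\bar v}{\tau-\bar v}\ge2\Gamma_n(m),$$
where the last step uses Lemma 2.

For sharpness, take the matrix constructed in Appendix C for $q=(m,n-m,0,\dots,0)$, and let $U=\{1\}$. It is regular, so $\mathcal K$ is the line spanned by $w$ and the first inequality is an equality.

In that construction, each node $i\in\{1,2\}$ reaches $k_i$ nodes, itself included, except that a node with a surplus reaches one more. At most one of the two has a surplus. Thus $\operatorname{rank}Z_1+\operatorname{rank}Z_2\le n+1$. Since $q_1Z_1+q_2Z_2=I$, the number of eigenvalues of $q_1Z_1$ in $(0,1)$ is $\operatorname{rank}Z_1+\operatorname{rank}Z_2-n\le1$. By Lemma 2, the second inequality is also an equality. ∎

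## Appendix C. Proof of Theorem 4, part 2

Put $q=np$, $J=\operatorname{supp}p$, and $\delta^*=n\delta(p)$. We build a two-layer graph, bound its responses in a limit of separated time scales, and then return to a finite matrix with score exactly $p$.

### A. The graph

Let $k$ attain the minimum defining $\delta(p)$. A node has *deficit* $\varepsilon_i=k_i-q_i$ or *surplus* $\sigma_i=q_i-k_i$ when that number is positive. The deficits and the surpluses each total $\delta^*/2$.

Suppose that $o$ has a deficit, $k_o\ge2$, and $i$ has a surplus. Moving one unit of $k$ from $o$ to $i$ changes $\|q-k\|_1$ by
$$\max\{1-2\varepsilon_o,-1\}+\max\{1-2\sigma_i,-1\}.$$
This cannot be negative, so $\varepsilon_o+\sigma_i\le1$. It follows that every deficit is less than one.

Call a node a *source* if $q_i\ge1$, a *positive sink* if $0<q_i<1$, and a *zero sink* if $q_i=0$. The positive sinks are the deficit nodes with $k_i=1$. There are $\sum_{i\in J}(k_i-1)$ zero sinks.

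Assign $k_i-1$ zero sinks to each source $i$, and join $i$ to each by an edge of *mass* one. If $i$ has a deficit, reduce one of these masses to $1-\varepsilon_i$. Each deficit node now has one *open* sink, which is this zero sink or the node itself.

Next use the northwest-corner rule. Lay the deficits end to end on $[0,\delta^*/2]$, and do the same with the surpluses. Whenever two intervals overlap in positive length, join the surplus node to the corresponding open sink, with mass equal to that length. A surplus node shares at most two open sinks with other surplus nodes. The masses $t_e>0$ satisfy
$$q_i=1+\sum_{e\text{ from }i}t_e\quad(\text{sources}),\qquad q_j=1-\sum_{e\text{ into }j}t_e\quad(\text{sinks}).\tag{13}$$

We partition the sinks into blocks. For each surplus node, consider the positive sinks fed by that node alone.

- Collect those of mass at most $1/4$ greedily into *bundles* of total mass in $[1/2,3/4]$. Mass less than $1/2$ is left over.
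- Group the others into *pairs*. At most one sink is left over.

All remaining sinks form singleton blocks. A surplus node sends mass less than $7/2$ to positive singletons.

### B. The limit problem

Choose rates $\lambda_a>0$ and gains $h_{ji}>0$ on the edges $i\to j$. Set
$$A_{aa}=-\lambda_a,\qquad A_{ji}=(\lambda_j-\lambda_i)h_{ji},\qquad V=I-h.$$
Then $VAV^{-1}=-\operatorname{diag}(\lambda_a)$. Solving the Lyapunov equation in these coordinates shows that $\log\det W_A(x)$ equals, up to a term independent of $x$ and $h$,
$$\Psi(x,h,C)=\log\det\big(C\circ(V\operatorname{diag}(x)V^\top)\big),\qquad C_{ab}=\frac{2\sqrt{\lambda_a\lambda_b}}{\lambda_a+\lambda_b}.\tag{14}$$

Give the sources rate one and the sinks of the $l$th block rate $L^l$, where $L>1$. In a pair, multiply the second rate by a fixed factor greater than one, so that the off-diagonal entry of $C$ equals a number $\rho\in(0,1)$ chosen below. The matrix $A$ is acyclic, Metzler and Hurwitz.

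As $L\to\infty$, $C$ tends to a block-diagonal matrix $C^0$, and $\Psi$ becomes
$$\Psi^0=\sum_{\text{sources}}\log x_i+\sum_{\text{blocks}}\log\det K.$$
Write $\eta_e=h_{ji}^2x_i$ for $e=(i\to j)$. Within a bundle or pair, index each edge by its sink. For a singleton, a bundle and a pair, respectively, $\det K$ equals
$$x_j+\sum_e\eta_e,\qquad \Big(\prod_jx_j\Big)\Big(1+\sum_j\frac{\eta_j}{x_j}\Big),\qquad (x_1+\eta_1)(x_2+\eta_2)-\rho^2\eta_1\eta_2.$$
At $C^0$, the matrix in (14) depends linearly on $x$, and its diagonal determines $x$. Hence $H^0=-\nabla_x^2\Psi^0\succ0$ wherever that matrix is positive definite.

Extend the masses to functions by $t_e=\eta_e\,\partial\log\det K/\partial\eta_e$. Each determinant is homogeneous of degree one in $x_j$ and the variables $\eta_e$ of the edges entering $j$. Consequently, the stationarity equations $\partial\Psi^0/\partial x_a=1$ for $a\in J$, with $x=0$ outside $J$, are (13) with $x$ in place of $q$.

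In each block, the sink equations determine $t$ locally as a function of $\log\eta$. We now choose $\eta$ to produce the prescribed masses, and compute $G=\partial t/\partial\log\eta$. Let $\beta$ be the total mass of the block, and let $\gamma_e$ be the $\ell_1$ norm of column $e$ of $G$.

*Zero sink.* Here $t_e=\eta_e/\sum_{e'}\eta_{e'}$. Choose $\eta_e=2t_e$, so that $\partial\Psi^0/\partial x_j=1/2$. Then $G=\operatorname{diag}(t)-tt^\top$ and $\gamma_e=2t_e(1-t_e)$.

*Positive singleton.* Here $\eta_e=t_e$, $G=\operatorname{diag}(t)$, and $\gamma_e=t_e$.

*Bundle.* The equations give $\eta_j=t_j(1-t_j)/(1-\beta)$. Put $a_j=t_j(1-t_j)/(1-2t_j)\le\frac32t_j$ and $\bar a=\sum_ja_j$. Differentiating and inverting, we obtain
$$G=\operatorname{diag}(a)-\frac{aa^\top}{1-\beta+\bar a}.$$
Thus $\gamma_j\le2a_j\le3t_j$. Since $\bar a\le\frac32\beta$ and $1-\beta\le\beta$,
$$\mathbf 1^\top G\mathbf 1=\Big(\frac1{\bar a}+\frac1{1-\beta}\Big)^{-1}\le\frac35\beta.$$

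*Pair.* The equations give $x_1+\eta_1=x_2+\eta_2=\kappa$, where $\kappa^2-\kappa=\rho^2\eta_1\eta_2$, and $t_j=\eta_j+1-\kappa$. Choose
$$\kappa=\tfrac98,\qquad \eta_j=t_j+\tfrac18,\qquad \rho^2=\frac{9}{64\eta_1\eta_2}.$$
Since $t_j>1/4$, we have $\rho<1$. Differentiation gives $G=\operatorname{diag}(\eta)-\frac9{80}\mathbf 1\mathbf 1^\top$. Thus $\gamma_j=\eta_j\le\frac32t_j$ and $\mathbf 1^\top G\mathbf 1=\beta-\frac15\le\frac9{10}\beta$.

With $h_{ji}=\sqrt{\eta_e/q_i}$, the point $q$ satisfies the optimality conditions of the limit problem with strict complementarity. In every block, $\gamma_e\le3t_e$. The edges into an open sink of deficit $\varepsilon$ contribute at most $4\varepsilon$ to $\sum_e\gamma_e$, and all other edges contribute zero. Therefore
$$\sum_e\gamma_e\le2\delta^*.\tag{15}$$

### C. Responses in the limit

Weakening $e=(i\to j)$ multiplies $h_{ji}$ by $1-\theta$. Let $z$ be the derivative of the stationary point, and put $y_a=z_a/q_a$ on the sources. In this subsection, $M$ is restricted to the sources and $G$ is the direct sum of the block matrices. Let $B$ be the edge–source incidence matrix and $u_e$ the unit vector of edge $e$. Differentiating (13) gives
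$$\dot t=G(By-2u_e),\qquad Ny=-2B^\top Gu_e,\qquad N=M-B^\top GB.\tag{16}$$

By (13), $N$ is the identity plus one contribution from each block:

- A zero sink contributes $bb^\top$, where $b$ lists the masses it receives from the sources.
- A positive singleton contributes zero.
- A bundle or pair adds at least $\beta/10$ to the diagonal entry of its source.

We claim that, for every $y$,
$$\|My\|_1\le10\|Ny\|_1.\tag{17}$$

Suppose first that no source has a deficit. Then $N$ is diagonal. If source $i$ sends mass $\mu_i$ to bundles and pairs, then $N_{ii}\ge k_i+\mu_i/10$ and $q_i\le k_i+\mu_i+7/2$. Hence $q_i\le10N_{ii}$, which gives (17).

Otherwise, $\varepsilon_o+\sigma_i\le1$ for every deficit source $o$ and surplus node $i$. Put $\omega_i=2$ on surplus nodes and $\omega_i=1$ on the other sources. Consider the column margins
$$\pi_i=\omega_iN_{ii}-\sum_{i'\ne i}\omega_{i'}N_{i'i}.$$
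For a surplus node $i$, the open zero sink of $o$ contributes at most $b_i(1+\varepsilon_o)\le b_i(2-\sigma_i)$ to the subtracted sum. Since the masses $b_i$ total at most $\sigma_i<1$,
$$\pi_i\ge2k_i-\sigma_i(2-\sigma_i)\ge k_i\ge q_i/2.$$
For a deficit source $o$, we have $k_o\ge2$ and
$$\pi_o=k_o-1+(1-\varepsilon_o)^2-2\varepsilon_o(1-\varepsilon_o)\ge k_o-\tfrac43\ge q_o/3.$$
For every other source, $\pi_i=q_i$. Therefore
$$\tfrac13\|My\|_1\le\sum_i\pi_i|y_i|\le\sum_i\omega_i|(Ny)_i|\le2\|Ny\|_1,$$
which again gives (17).

By (16) and (17), $\|My\|_1\le20\gamma_e$. Using $\gamma_{e'}\le3t_{e'}$ and (13), we also get
$$\|\dot t\|_1\le3\|My\|_1+2\gamma_e\le62\gamma_e.$$
The sink components of $z$ have $\ell_1$ norm at most $\|\dot t\|_1$, so $\|z\|_1\le82\gamma_e$. By (15), the $\ell_1$ norms of the limit responses sum to at most $164\,\delta^*$.

### D. Exact realization

For $y\in\mathbb R^J$, define $F(y,C)=\Psi(e^y,h,C)-q_J^\top y$, where $x=e^y$ is extended by zero outside $J$. The determinant in (14) factors over the connected components of the underlying undirected graph. Each factor is homogeneous of degree equal to the size of its component. By (13), this size equals the sum of $q$ over the component. Hence $F$ is unchanged when a constant is added to $y$ on a component.

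At $(\log q_J,C^0)$, the gradient of $F$ in $y$ vanishes. Its Hessian is the graph Laplacian on $J$ with weights $q_aq_bH^0_{ab}\ge0$. Two kinds of weights are positive:

- If two sources share a zero sink, their weight is positive by the singleton formula.
- If $e=(i\to j)$ enters a positive sink, put $Y=\partial K/\partial x_i\succeq0$. Then $t_e=q_i(YK^{-1})_{jj}>0$, so $H^0_{ij}=(K^{-1}YK^{-1})_{jj}>0$.

The kernel of the Hessian therefore consists exactly of the vectors that are constant on each component. We apply the implicit function theorem on the orthogonal complement of this kernel. For large $L$, it gives a point $x\to q$, supported on $J$, with $x_a\,\partial\Psi/\partial x_a=q_a$ for all $a\in J$.

Let $T$ be diagonal, with $T_{aa}=\sqrt{q_a/x_a}$ on $J$ and $T_{aa}=1$ elsewhere. Put $\widetilde A=TAT^{-1}$. By (12), $\partial_a\log\det W_{\widetilde A}(q)=1$ on $J$. Outside $J$, this derivative tends to $1/2$. By (2), $\widetilde A$ is regular with VCS exactly $p$ for large $L$.

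The matrix $\widetilde A$ has the same form as $A$, with gains tending to $h$. Its responses are $z^e_J=-H_{JJ}^{-1}g(D^e)_J$, where $H$ and $g(D^e)$ are given by second derivatives of $\Psi$ in $x$ and the gains. They therefore converge to the responses in Subsection C. If $\delta^*>0$, we conclude that $n\,\mathcal I_1(\widetilde A)\le200\,\delta^*$ for large $L$.

If $\delta^*=0$, each component is a star whose center is its only node in $J$. The direct sum in (11) then holds, and Theorem 3 gives $\mathcal I_1(\widetilde A)=0$. ∎
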